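# The asynchronous coefficient can be the easier one: minimax rates for varying-coefficient models with mixed longitudinal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

For uncorrelated synchronous and asynchronous longitudinal covariates, Liu, Sun and Cao (2023) obtained the rate $n^{-2/5}$ for the synchronous coefficient function and $n^{-1/3}$ for the asynchronous one. We determine how far these rates can be improved. We assume two bounded derivatives for the coefficient, mean and covariance functions, and errors that are uncorrelated with the whole asynchronous trajectory. Risk is maximized over sparse visit schemes, including those with one asynchronous measurement per subject.

If the two sets of covariates have correlation at most $\kappa$ at equal times, the minimax error is $n^{-2/5}+\min(\kappa,n^{-1/3})$ for the synchronous coefficient and $n^{-2/5}+\kappa n^{-1/3}$ for the coefficient of a scalar asynchronous covariate. With two or more asynchronous covariates, the latter becomes $n^{-1/3}$, even at $\kappa=0$. In the scalar case, confidence intervals that must remain valid under correlation reverse the known rates. Their optimal worst-case length at uncorrelated covariates is $n^{-1/3}$ for the synchronous coefficient and $n^{-2/5}$ for the asynchronous one. The same holds for simultaneous confidence bands, with $n/\log n$ in place of $n$.

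## 1 Introduction

Longitudinal studies often record some covariates together with the response and others on a separate schedule. In the Alzheimer's Disease Neuroimaging Initiative, for instance, cognitive scores and imaging summaries come from different visits. A time-varying coefficient of a covariate on the separate schedule is usually estimated by smoothing in two time variables, and so appears to be the harder one to learn.

Several methods are available for such data. Şentürk et al. (2013) estimated varying coefficients from smoothed covariance surfaces. Cao, Zeng and Fine (2015) weighted pairs of visits by a kernel, obtaining the rate $n^{-2/5}$ for constant coefficients and $n^{-1/3}$ for varying ones. Zhong, Zhang and Zhang (2024) combined kernel weights with penalized splines. Chang, Li and Li (2023) reached the univariate nonparametric rate by functional calibration, which relies on a principal component model fitted to repeated covariate measurements. Sun, Cao, Chen and Fine (2023) treated mixed synchronous and asynchronous covariates with constant coefficients.

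Our starting point is Liu, Sun and Cao (2023), who allowed both the synchronous coefficient $\beta(t)$ and the asynchronous coefficient $\gamma(t)$ to vary. Their one-step method has rate $n^{-1/3}$ for both. Their two-step method requires uncorrelated covariates and improves the rate for $\beta(t)$ to $n^{-2/5}$. They conjectured that adjusting for correlation would slow the estimation of $\beta(t)$, and asked whether $\gamma(t)$ can be estimated at the faster rate.

In this paper, we find the minimax rates as functions of the correlation, under conditions (A1)–(A4) below. The rate $n^{-2/5}$ is attainable for $\beta(t)$ exactly when the correlation bound is $O(n^{-2/5})$. For scalar $\gamma(t)$, it is attainable exactly when the bound is $O(n^{-1/15})$. The correlation itself can be estimated to within $n^{-1/3}$. The data can therefore certify the condition needed for $\gamma(t)$, and we show that they cannot certify the one needed for $\beta(t)$.

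The upper bound for scalar $\gamma(t)$ needs no trajectory model and no repeated covariate measurements. The lower bounds for $\beta(t)$ and scalar $\gamma(t)$ hold with one asynchronous visit per subject. They also hold with any fixed number of such visits if the covariate is measured with error.

Section 2 states the results. Section 3 constructs the least favorable examples, and Section 4 discusses limitations. Proofs are collected in the Appendix.

## 2 Estimation and inference

We observe $n$ independent and identically distributed subjects. For subject $i$, the response $Y_i$ and a covariate $X_i\in\mathbb R^p$ are recorded at times $T_{ij}\in[0,1]$, $j\le L_i$. A covariate $Z_i\in\mathbb R^q$ is recorded at times $S_{ik}\in[0,1]$, $k\le M_i$. Each record of $Z_i$ carries an independent $N(0,\sigma^2I_q)$ error, with $\sigma\ge0$ known. The setting of Liu et al. (2023) is $\sigma=0$.

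Write $N_i^*(t,s)=\sum_{j,k}I(T_{ij}\le t,S_{ik}\le s)$, $W=(X^T,Z^T)^T$ and $\theta=(\beta^T,\gamma^T)^T$. The model is
$$
Y(t)=\mu(t)+X(t)^T\beta(t)+Z(t)^T\gamma(t)+\epsilon(t).\tag{1}
$$
The $C^2$ norm of a function is the largest supremum norm of the function and its partial derivatives up to order two. For a constant $B$, we impose the following conditions.

- **(A1)** The visits are independent of $(Y,X,Z)$, and $E\{dN^*(t,s)\}=\eta(t,s)\,dt\,ds$ with $\eta\ge1/B$ and $\|\eta\|_{C^2}\le B$. Also, $E\{LM\,dN^*(t,s)\}\le B\,dt\,ds$.
- **(A2)** For all $t,s$, we have $E\epsilon(t)=0$, $\operatorname{cov}\{\epsilon(t),X(t)\}=0$ and $\operatorname{cov}\{\epsilon(t),Z(s)\}=0$.
- **(A3)** The functions $\mu(t)$, $\theta(t)$, $EW(t)$, $\operatorname{var}X(t)$ and $\operatorname{cov}\{W(t),Z(s)\}$ have $C^2$ norm at most $B$.
- **(A4)** For all $t$, the eigenvalues of $\operatorname{var}W(t)$ are at least $1/B$, and $E\{Y(t)^4+|W(t)|^4\}\le B$.

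Condition (A1) allows an unknown visit intensity, Poisson numbers of visits, and $L=M=1$. Condition (A2) holds when the error has mean zero given the covariate trajectories, as is used in the proofs of Liu et al. (2023). Condition (A3) bounds the derivatives that govern the bias of local linear smoothing, and (A4) ensures identifiability.

Let $\mathcal P$ be the set of laws satisfying (A1)–(A4). Let $\mathcal P^{L,M}$ be the subset with exactly $L$ response visits and $M$ covariate visits, all independent and uniform on $[0,1]$. Let $\rho(t)$ be the largest canonical correlation between $X(t)$ and $Z(t)$.

We fix a closed interval $\mathcal T\subset(0,1)$ of positive length and a point $t_0\in\mathcal T$. Throughout, $B$ is large enough in terms of the fixed dimensions and visit counts, and $n$ is sufficiently large. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n$, $t_0$, the law, or the bound $\kappa$ introduced below. Procedures may use $B$.

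### 2.1 A symmetry approach to estimate $\gamma(t)$

Put $\Sigma(t)=\operatorname{var}X(t)$, $v(t)=\operatorname{var}Z(t)$, and
$$
b(t)=\Sigma(t)^{-1}\operatorname{cov}\{X(t),Y(t)\},\qquad
D(t,s)=\Sigma(t)^{-1/2}\operatorname{cov}\{X(t),Z(s)\}v(s)^{-1/2}.
$$
Thus $b$ is the coefficient obtained by omitting $Z$, and $\rho(t)$ is the operator norm of $d(t)=D(t,t)$.

For $q=1$, let $R$ be the autocorrelation function of $Z$, let $g=\gamma v^{1/2}$, and define
$$
H(t,s)=\operatorname{cov}\{Y(t)-X(t)^Tb(t),Z(s)\}\,v(s)^{-1/2}.
$$
By (1) and (A2),
$$
H(t,s)=g(t)A(t,s),\qquad A(t,s)=R(t,s)-d(t)^TD(t,s).\tag{2}
$$

When $M=1$, no product $Z(t)Z(s)$ with $t\ne s$ is ever observed. We nevertheless know that $R$ is symmetric. If $d\equiv0$, this gives
$$
g(t)\int H(s,t)\,ds=\int g(s)H(t,s)\,ds.\tag{3}
$$
Both integrals need smoothing in $t$ only. On the right, $g$ enters through an average, which can be estimated as accurately as a constant coefficient. For general $d$, we replace $ds$ by data-dependent weights that control the effect of estimating $d$.

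Comparing the two cross-lagged covariances is an old device in panel analysis (Kenny, 1975), as is using covariates from other times as instruments (Griliches and Hausman, 1986). Here these ideas give the following bounds.

**Theorem 1.** *In each of the following cases, there is an estimator $\hat f$, not depending on $\rho$, such that*
$$
E|\hat f(t_0)-f(t_0)|\le C\{n^{-2/5}+\rho(t_0)n^{-1/3}\}.
$$

1. *$f=\gamma$ and $q=1$, for all laws in $\mathcal P$.*
2. *$f=\omega$, where $\omega(t)=\operatorname{var}\{Z(t)^T\gamma(t)\}$, for any $q$ and all laws in $\mathcal P$.*
3. *$f=\gamma$, for any $q$ and all laws in $\mathcal P^{L,M}$ with $M\ge2$.*

Part 1 answers the question of Liu et al. (2023) affirmatively for a scalar covariate under their orthogonality condition. Only the correlation at the single time $t_0$ matters.

### 2.2 Optimal rates of convergence

Let $\mathcal M$ be one of the following classes:

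- **(D1)** $\mathcal P$, or $\mathcal P^{L,1}$ for a fixed $L\ge1$, with $\sigma\ge0$.
- **(D2)** $\mathcal P^{L,M}$ for fixed $L\ge1$ and $M\ge2$, with $\sigma>0$.

For $\kappa\in[0,1]$, which may depend on $n$, let $\mathcal M_\kappa$ consist of the laws in $\mathcal M$ with $\sup_t\rho(t)\le\kappa$. Define
$$
\mathfrak R_n(f,\kappa)=\inf_{\hat f}\sup_{P\in\mathcal M_\kappa}E_P|\hat f(t_0)-f(t_0)|.
$$

**Theorem 2.** *For $\mathcal M$ as in (D1) or (D2),*
$$
\mathfrak R_n(\beta,\kappa)\asymp n^{-2/5}+\min(\kappa,n^{-1/3}),\qquad
\mathfrak R_n(\omega,\kappa)\asymp n^{-2/5}+\kappa n^{-1/3},
$$
$$
\mathfrak R_n(\gamma,\kappa)\asymp
\begin{cases}
n^{-2/5}+\kappa n^{-1/3},& q=1\text{ or (D2)},\\
n^{-1/3},& q\ge2\text{ and (D1)}.
\end{cases}
$$
*For supremum norm loss on $\mathcal T$, the same statements hold with $n/\log n$ in place of $n$.*

Taking $\kappa=1$ shows that the rate of the one-step method is optimal for both coefficients. In particular, no adjustment for correlation preserves the rate $n^{-2/5}$ for $\beta(t)$ over these classes. This confirms the conjecture of Liu et al. (2023) in the minimax sense.

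At $\kappa=0$ and under (D1), their two-step rate for $\gamma(t)$ is optimal if and only if $q\ge2$. The size $\omega(t)$ of the asynchronous effect can still be estimated at the faster rate, so the obstruction lies in the direction of $\gamma(t)$.

### 2.3 Confidence intervals and simultaneous confidence bands

Orthogonality is rarely known in an observational study. Fix $\alpha\in(0,1/2)$, and call an interval for $f(t_0)$ *honest* if its coverage is at least $1-\alpha$ under every law in $\mathcal M$. Define
$$
\mathfrak W_n(f,\kappa)=\inf_{\text{honest intervals}}\ \sup_{P\in\mathcal M_\kappa}E_P(\text{length}).
$$
Let $\beta_1$ be the first component of $\beta$.

**Theorem 3.** *Let $q=1$, and let $\mathcal M$ be as in (D1) or (D2). Then*
$$
\mathfrak W_n(\beta_1,\kappa)\asymp n^{-1/3},\qquad
\mathfrak W_n(\gamma,\kappa)\asymp n^{-2/5}+\kappa n^{-1/3}.
$$
*For each coefficient, one interval attains the bound for all $\kappa$. The same statements hold for the expected maximal width of honest simultaneous confidence bands on $\mathcal T$, with $n/\log n$ in place of $n$.*

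For uncorrelated covariates and $q=1$, the rates compare as follows.

| | Synchronous $\beta(t)$ | Asynchronous $\gamma(t)$ |
|---|---|---|
| Two-step method of Liu et al. | $n^{-2/5}$ | $n^{-1/3}$ |
| Optimal estimation, orthogonality known | $n^{-2/5}$ | $n^{-2/5}$ |
| Optimal intervals, orthogonality not assumed | $n^{-1/3}$ | $n^{-2/5}$ |

In their data analysis, Liu et al. (2023) chose between the two methods after testing for correlation. Any rule that keeps the faster rate for $\beta(t)$ under orthogonality has a cost in point estimation as well.

**Theorem 4.** *Let $\mathcal M$ be as in (D1) or (D2). If an estimator of $\beta(t_0)$ has maximal risk $O(n^{-2/5})$ over $\mathcal M_0$, its maximal risk over $\mathcal M$ is at least $c(\log n/n)^{1/3}$. Some estimator attains both orders.*

The reductions to testing behind Theorems 3 and 4 follow Low (1997) and Brown and Low (1996), respectively.

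## 3 Least favorable examples

We construct laws with different coefficients that can be told apart only by subjects with two visits in the same short interval.

### 3.1 Data generating process

Let $\varphi$ be infinitely differentiable and supported in $(-1,1)$, with $0\le\varphi\le1=\varphi(0)$. Take disjoint intervals $I_j=[t_j-h,t_j+h]$ with $t_j\in\mathcal T$, $j=1,\ldots,N$. Put
$$
f_j(t)=\vartheta^{1/2}\varphi\{(t-t_j)/h\},\qquad 0<\vartheta\le c_*h^2,
$$
where $c_*\le1$ is a small constant.

Let all $\xi_k$ and $\zeta_{kj}$ be independent standard normal variables. Let $V_1,V_2$ be processes independent of these variables and of each other. If $L=1$, each is a standard normal variable, constant in time. If $L\ge2$, each takes independent standard normal values on $n^2$ equal subintervals of $[0,1]$.

For $\pi\in[0,1/2]$, define $P_0$ by
$$
X_1=\pi\xi_1+V_1+\sum_jf_j\zeta_{0j},\qquad
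Z_k=\xi_k+\sum_jf_j\zeta_{kj}\quad(1\le k\le q),\qquad
Y=Z_1+V_2.
$$
Any further components of $X$ are independent standard normal variables. Thus $\gamma_1=1$ and all other coefficients vanish. Each example below defines alternatives $P_1,\ldots,P_N$, leaving unmentioned coefficients unchanged.

### 3.2 The alternatives

**Example 1 (hidden correlation).** Replace $\zeta_{0j}$ by $\zeta_{1j}$ in $X_1$, and set
$$
\beta_1=-\frac{f_j^2}{1+(1-\pi)f_j^2},\qquad \gamma_1=1-\pi\beta_1.\tag{4}
$$
Take $\epsilon=\{1+f_j^2-\beta_1^2-(\beta_1+\gamma_1)^2f_j^2\}^{1/2}V_2$. On $I_j$,
$$
Y=\xi_1+\beta_1V_1+(\beta_1+\gamma_1)f_j\zeta_{1j}+\epsilon.
$$
The variances of $X_1(t)$, $Y(t)$ and $Z(t)$ are the same as under $P_0$. By (4), so is
$$
\operatorname{cov}\{X_1(t),Y(t)\}=\pi+\beta_1+(\beta_1+\gamma_1)f_j^2=\pi.
$$
All loadings on $\xi_1$ are unchanged, and $\rho\le\pi+\vartheta$. At $t_j$, the coefficient $\beta_1$ moves by at least $\vartheta/2$, while $\gamma_1$ and $\omega$ move by at least $\pi\vartheta/2$.

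**Example 2 (hidden rotation; $q\ge2$, $M=1$).** Take $\pi=0$. In $Z_1$, replace $f_j\zeta_{1j}$ by $f_j(1+f_j^2)^{-1/2}(\zeta_{2j}-f_j\xi_2)$. Set $\gamma_2=f_j^2(1+f_j^2)^{-1/2}$ and $\epsilon=(1-f_j^4)^{1/2}V_2$. The matrix $\operatorname{var}Z(t)$ is unchanged, and on $I_j$,
$$
Y=\xi_1+f_j(1+f_j^2)^{1/2}\zeta_{2j}+\epsilon.
$$
Hence $\operatorname{var}Y(t)$ is unchanged, and $Y$ still has no loading on $\xi_2$. Here $\rho\equiv0$, and $\gamma_2(t_j)$ moves by at least $\vartheta/2$.

**Example 3 (the classical perturbation; see Tsybakov, 2009).** Take $\pi=0$, keep the covariates and the error of $P_0$, and add $f_j^2$ to either $\beta_1$ or $\gamma_1$.

All these laws satisfy (A1)–(A4). For (A3), the functions $f_j(t)^2$ and $f_j(t)f_j(s)$ have bounded $C^2$ norm because $\vartheta\le h^2$, and their supports are disjoint for different $j$. The changes from $P_0$ are smooth functions of $f_j(t)^2$, $f_j(s)^2$ and $f_j(t)f_j(s)$.

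In every example the processes are Gaussian and the error is independent of both covariate trajectories. When $L=1$, the trajectories are infinitely differentiable.

## 4 Concluding remarks

Orthogonality of the covariates was introduced to speed up the estimation of the synchronous coefficient. Over the classes considered here, it speeds up the estimation of a scalar asynchronous coefficient by the same amount. Only the second gain survives in confidence statements that do not assume orthogonality.

Our lower bounds are worst-case statements, and the least favorable laws vary with $n$. For $L\ge2$, they use visit-specific variation in $X$, which (A3) permits. We claim no lower bound for a fixed design with repeated error-free measurements of $Z$.

Condition (A3) excludes Ornstein–Uhlenbeck asynchronous covariates, as does the smoothness condition of Liu et al. (2023). Our procedures use sample splitting and a finite net of the model. They establish the attainable rates, and we have not studied their numerical performance.

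## Appendix: Proofs of main results

Write $r=n^{-2/5}$ and $\delta=n^{-3/10}$. The *error* of an estimator means the expected norm of its deviation from the target. Estimators of quantities with known bounds are clipped to those bounds.

### A.1 Preliminary lemmas

Let $\phi(x)=(4-6x)I(0\le x\le1)$, so that $\int\phi=1$ and $\int x\phi=0$. For $h\le1/2$, set $K_h(t,u)=h^{-1}\phi\{\pm(u-t)/h\}$, with the plus sign exactly when $t\le1/2$. Then
$$
\|K_h(t,\cdot)\|_1\le C,\qquad \|K_h(t,\cdot)\|_2\le Ch^{-1/2},\qquad
\Big|\int K_h(t,u)f(u)\,du-f(t)\Big|\le Ch^2\|f''\|_\infty.\tag{S.1}
$$

The first two lemmas are versions of standard devices: the median of block estimates (Nemirovsky and Yudin, 1983) and one-step correction with sample splitting (Schick, 1986).

**Lemma 1.** *Suppose $O(n^2)$ targets $f(x)$ of fixed dimension have estimators with errors at most $e_n(x)$. Put $n'=\lfloor n/\lceil32\log n\rceil\rfloor$. There are estimators that, with probability at least $1-1/n$, are within $Ce_{n'}(x)$ of $f(x)$ for every $x$.*

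*Proof.* Take coordinatewise medians over $\lceil32\log n\rceil$ disjoint blocks of size $n'$. Each block estimate is within $4e_{n'}(x)$ with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $n^{-4}$. A union bound finishes the proof. ∎

Let $O(t,s)$ list the number $1$, the recorded coordinates of $\{Y(t),X(t),Z(s)\}$, and all their products of degree two except $Y(t)^2$. Put $\nu=\eta\,EO$. By (1) and (A1)–(A4), $\|\nu\|_{C^2}\le C$ and $E|O(t,s)|^2\le C$. The statistic
$$
\hat\nu(w)=n^{-1}\sum_i\iint w^TO_i\,dN_i^*
$$
is unbiased for $\iint w^T\nu$. Cauchy–Schwarz within each subject and the last part of (A1) give
$$
\operatorname{var}\hat\nu(w)\le C\|w\|_2^2/n.\tag{S.2}
$$

Fix $I=[t_0-c_0,t_0+c_0]\subset[0,1]$. By (A3) and (A4), we can choose the constant $c_0$ so that, on $I^2$, the covariance matrix of $\{X(t),Z(s)\}$ has eigenvalues at least $1/(2B)$. When $q=1$, we can also ensure $A\ge c$ on $I^2$, since $A(t,t)=1-|d(t)|^2\ge B^{-2}$.

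Consider the open set of moment vectors for which $\eta>0$ and the implied covariance matrix of $\{X(t),Z(s)\}$ is positive definite. The values of $\nu$ on $I^2$ lie in a fixed compact subset of it. Call a function on $I^2$ *regular* if it equals $\Psi(\nu)$ for a known $\Psi$ that is smooth on this open set.

Regular functions have bounded $C^2$ norm. They include $v(s)$, $b(t)$, $D$, $H$, and the covariances of $X(t)$ and $Y(t)$ with $Z(s)$. They also include the slope $\Theta(t,s)$ of the population linear regression of $Y(t)$ on $\{X(t),Z(s)\}$, for which $\Theta(t,t)=\theta(t)$.

Split the subjects into three groups of size $\lfloor n/3\rfloor$. A tilde denotes a quantity computed under the law $\tilde P$ in the next lemma.

**Lemma 2.** *The first group yields a pilot $\tilde P$, taking finitely many values in $\mathcal P$, such that $\|\tilde\nu-\nu\|_\infty\le\delta$ with probability $1-O(1/n)$. On this event, for regular $F$, a later group estimates $\iint_{I^2}wF$ with conditional error at most $C\|w\|_2n^{-1/2}$. The weight $w$ may depend on earlier groups.*

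*Proof.* By (S.1) and (S.2), a product kernel with $h=n^{-1/6}$ estimates $\nu$ at any point with error $Cn^{-1/3}$. Apply Lemma 1 on a grid of mesh $1/n$.

The possible functions $\nu$ are uniformly bounded and Lipschitz, so they contain a finite $1/n$-net in supremum norm. Choose the member closest to the estimates on the grid, and a law $\tilde P$ generating it. With probability $1-O(1/n)$, we get $\|\tilde\nu-\nu\|_\infty\le C(\log n/n)^{1/3}\le\delta$.

For scalar $F=\Psi(\nu)$, use
$$
\iint w\{\Psi(\tilde\nu)-\nabla\Psi(\tilde\nu)^T\tilde\nu\}+\hat\nu\{w\nabla\Psi(\tilde\nu)\}.
$$
By Taylor's formula, the bias is at most $C\|w\|_2\delta^2\le C\|w\|_2n^{-1/2}$. The variance is controlled by (S.2). Vector-valued $F$ is treated coordinatewise. ∎

In the upper bounds we condition on the event in Lemma 2. Its complement contributes $O(1/n)$ after clipping. Kernel weights with $h=n^{-1/6}$ in both variables, or $h=n^{-1/5}$ in one, now give estimators with the following errors:
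$$
\theta(t_0),\ d(t_0),\ \rho(t_0):\ Cn^{-1/3};\qquad
b(t_0),\ v(t_0),\ |I|^{-1}\!\int_IH(t_0,s)\,ds:\ Cr.\tag{S.3}
$$

The next lemma is the main tool. For vector functions $\psi$ and $U$, write
$$
[\psi,U](x,y)=\psi(x)^TU(x,y)-\psi(y)^TU(y,x).
$$

**Lemma 3.** *Let $U:[0,1]^2\to\mathbb R^k$ satisfy $\|U\|_{C^2}\le B_1$, and let $0<\lambda\le1$. There are weights $w_1,w_2$, depending only on $U$ and $\lambda$, with $\|w_1\|_2+\|w_2\|_2\le C\lambda^{-1/5}$ and the following property. For every $C^2$ function $F:[0,1]^2\to\mathbb R^k$, with $\psi(x)=F(x,x)$,*
$$
\Big|\psi(0)^TU(0,0)-\iint w_1^TF-\iint w_2[\psi,U]\Big|\le C\lambda^{4/5}\mathcal E,
$$
*where $\mathcal E=\|\nabla^2F\|_\infty+\lambda^{-1/2}\|\nabla U\|_\infty\|\psi\|_\infty$. The constant depends only on $k$ and $B_1$.*

*Proof.* By scaling, assume $B_1=1$. Diagonalize $\int U(0,y)U(0,y)^Tdy$ in an orthonormal basis. Let $e$ be a basis vector with eigenvalue $\tau^2$, and put $u(y)=e^TU(0,y)$. Then $\|u\|_2=\tau\le1$.

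The target $\psi(0)^TU(0,0)$ is the sum of $u(0)e^T\psi(0)$ over the basis, and directions with $\tau=0$ contribute nothing. For $\tau>0$, applying (S.1) with bandwidth $\tau^{2/5}/2$ gives
$$
|u(0)|\le C\tau^{4/5}.
$$
It therefore suffices to represent $e^T\psi(0)$ with remainder at most $C(\lambda/\tau)^{4/5}\mathcal E$ and weights of norm at most $C\lambda^{-1}(\lambda/\tau)^{4/5}$.

If $\tau\le\lambda^{1/6}$, take $w_2=0$ and $w_1=K_h(0,x)K_h(0,y)e$ with $h=\lambda^{1/3}/2$. The remainder is at most $C\lambda^{2/3}\mathcal E$, and the norm is at most $C\lambda^{-1/3}$. This suffices because $\lambda^{2/3}\le(\lambda/\tau)^{4/5}$.

If $\tau>\lambda^{1/6}$, put $h=(\lambda/\tau)^{2/5}/2\le\tau/2$ and $K^\circ(x)=K_h(0,x)-K_{\tau/2}(0,x)$. Define
$$
z_1(x)=\tau^{-2}\int u(y)U(x,y)\,dy,\qquad
z_2(y)=\tau^{-2}u(y)\int K^\circ(x)U(y,x)\,dx.
$$
The eigenvector equation gives $z_1(0)=e$, and Cauchy–Schwarz gives $|z_1(x)-e|\le\|\nabla U\|_\infty x/\tau$. By (S.1), the integral defining $z_2$ is $O(\tau^2)$, so $|z_2|\le C$. Hence $z=K_{\tau/2}(0,\cdot)z_1+z_2$ satisfies $\|z\|_1\le C$ and $\|z\|_2\le C\tau^{-1/2}$.

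Take
$$
w_1(x,y)=z(x)K_h(x,y),\qquad w_2(x,y)=\tau^{-2}K^\circ(x)u(y).
$$
Both norms are at most $C\tau^{-1}h^{-1/2}\le C\lambda^{-1}(\lambda/\tau)^{4/5}$. Direct substitution gives
$$
\iint w_2[\psi,U]=\int K_h(0,x)\psi(x)^Tz_1(x)\,dx-\int\psi^Tz.
$$
By (S.1), $\iint w_1^TF=\int\psi^Tz+O(h^2\|\nabla^2F\|_\infty)$. The sum of the two integrals is therefore
$$
e^T\psi(0)+O\big(h^2\|\nabla^2F\|_\infty+h\tau^{-1}\|\nabla U\|_\infty\|\psi\|_\infty\big).
$$
Since $h\tau\ge\lambda^{1/2}/2$, the remainder is $O(h^2\mathcal E)$, as required. ∎

### A.2 Proof of Theorem 1

**Part 1.** For $t,s\in I$, define
$$
G(t)=|I|^{-1}\int_IH(t,s)\,ds,\qquad m(t)=|I|^{-1}\int_IA(t,s)\,ds,\qquad Q(t,s)=\frac{A(t,s)}{m(t)}.
$$
The functions $m$ and $Q$ lie in $[c,C]$ and have bounded $C^2$ norm, however small $g$ is. By (2),
$$
H(t,s)=G(t)Q(t,s),\qquad g(t)=\frac{G(t)}{m(t)}=\frac{G(t)Q(t,t)}{1-|d(t)|^2}.\tag{S.4}
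$$
Let $\hat G$ and $\hat d$ be the estimators of $G(t_0)$ and $d(t_0)$ in (S.3), computed from the second group. Since $v(t_0)$ is estimable with error $Cr$, it suffices to estimate $g(t_0)$. The pilot determines which of two estimators we use.

*Case I: $a=|\tilde G(t_0)|\ge n^{-1/5}$.* On one side of $t_0$, the linear Taylor term of $\tilde G$ does not oppose the sign of $\tilde G(t_0)$. Thus $|\tilde G|\ge a/2$ on a known interval $J\subset I$ with endpoint $t_0$ and length $\ell=ca^{1/2}$.

Stack $U=(Q,D)$ and $\chi=(m,d)$ as column vectors, and put $\Xi(z_0,z)=\{(1-|z|^2)/z_0,\ z\}$. By (2),
$$
\chi(t)=\Xi\{U(t,t)\},\qquad \chi(t)^TU(t,s)=R(t,s).
$$
Symmetry of $R$ and $\tilde R$ gives $[\chi,U]=[\tilde\chi,\tilde U]=0$. Set
$$
\Delta=U-\tilde U,\qquad F=\Xi(U)-\Xi(\tilde U),\qquad \psi(t)=F(t,t)=\chi(t)-\tilde\chi(t).
$$

Since $(Q-\tilde Q)\tilde G=H-\tilde H-Q(G-\tilde G)$, we have $|\Delta|+|\psi|\le C\delta/a$ on $J^2$. The following identities hold there up to $O(\delta^2/a^2)$:
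$$
F\approx\nabla\Xi(\tilde U)\Delta,\qquad
[\psi,\tilde U]\approx-[\tilde\chi,\Delta],\qquad
\Delta\approx\Big(\frac{H-\tilde QG}{\tilde G},\ D-\tilde D\Big).\tag{S.5}
$$
The first is Taylor's formula. The second omits $-[\psi,\Delta]$. The third uses $(H-\tilde QG)/\tilde G=(Q-\tilde Q)G/\tilde G$.

Map $J$ affinely onto $[0,1]$, sending $t_0$ to $0$. Apply Lemma 3 to the rescaled $\tilde U$ and $F$, with $\lambda=n^{-1/2}a^{-5/2}\le1$. After rescaling, $\|\nabla^2F\|_\infty\le C\ell^2$ and $\|\nabla\tilde U\|_\infty\le C\ell$, so
$$
\mathcal E\le C(a+n^{-1/20}a^{3/4})\le Ca.
$$
The two integrals in Lemma 3 therefore approximate $\Lambda=\psi(t_0)^T\tilde U(t_0,t_0)$ to within $C\lambda^{4/5}a=Cr/a$. Substituting (S.5) changes them by at most $C\lambda^{-1/5}\delta^2/a^2$. This is also at most $Cr/a$, because $a\ge n^{-1/5}$ implies $\delta^2/a^2\le\lambda a$.

Recall that $G$ is an average of $H$. In the original coordinates, the resulting expression is thus a known constant plus integrals of $H$ and $D$ against known weights of $L_2$ norm at most $C\lambda^{-1/5}/(a\ell)$. Lemma 2 estimates it with error
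$$
Cn^{-1/2}\lambda^{-1/5}/(a\ell)\le Cr/a.
$$
We have obtained an estimator $\hat\Lambda$ of $\Lambda$ with error $Cr/a$.

With all functions evaluated at $t_0$ or $(t_0,t_0)$,
$$
m=\tilde m+\{\Lambda-(d-\tilde d)^T\tilde d\}/\tilde Q.
$$
Insert $\hat\Lambda$ and $\hat d$, and clip the result $\hat m$ to $[c,C]$. Since $|\tilde d(t_0)|\le\rho(t_0)+C\delta$, its error is at most $C[r/a+\{\rho(t_0)+\delta\}n^{-1/3}]$. Finally, $|G(t_0)|\le Ca\le C$ and $\delta n^{-1/3}\le r$. Hence $\hat G/\hat m$ estimates $g(t_0)$ with error $C\{r+\rho(t_0)n^{-1/3}\}$.

*Case II: $|\tilde G(t_0)|<n^{-1/5}$.* Now write $a=|G(t_0)|\le2n^{-1/5}$. For a small constant $c_1$, put
$$
\hat a=\max(|\hat G|,r),\qquad \ell=c_1\hat a^{1/2},\qquad h=c_1(r/\hat a)^{1/2}.
$$
For $x\in[0,1]$, define
$$
G_\ell(x)=G(t_0+\ell x),\qquad y(x)=\int K_h(t_0,s)H(t_0+\ell x,s)\,ds.
$$
Let $k_0(x)=Q(t_0,t_0)+\ell x\,\partial_1Q(t_0,t_0)$, so that $\|k_0\|_2\le C_1$ for a known constant $C_1$. By (S.1) and (S.4),
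$$
\|y-G_\ell k_0\|_2\le C\|G_\ell\|_2(\ell^2+h^2).\tag{S.6}
$$

Let $\Pi$ be the projection in $L_2[0,1]$ onto polynomials of degree at most two. For affine functions $k$, put $\mathsf Tk=\Pi(G_\ell k)$. In fixed polynomial bases, the entries of $\mathsf T$ and $\Pi y$ are integrals of $H$ against weights of norm at most $C(\ell h)^{-1/2}\le Cr^{-1/4}$. The third group therefore gives estimates $\hat{\mathsf T}$ and $\hat y$ for which
$$
e_1=\|\hat{\mathsf T}-\mathsf T\|+\|\hat y-\Pi y\|_2
$$
has conditional mean at most $Cn^{-1/2}r^{-1/4}=Cr$.

Let $\hat k$ be the minimum-norm minimizer of $\|\hat y-\hat{\mathsf T}k\|_2$ over affine $k$ with $\|k\|_2\le C_1$. Comparing it with $k_0$ and using (S.6),
$$
\|\mathsf T(\hat k-k_0)\|_2\le C\{\|G_\ell\|_2(\ell^2+h^2)+e_1\}.\tag{S.7}
$$

Put $e_0=|\hat G-G(t_0)|$. We claim that
$$
a\|\hat k-k_0\|_2\le C(r+e_0+e_1).\tag{S.8}
$$
If $a\le2(r+e_0)$, this follows from boundedness of $\hat k$ and $k_0$.

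Otherwise, $a/2\le\hat a\le3a/2$. The affine Taylor polynomial $G_1$ of $G_\ell$ at zero satisfies $\|G_1\|_2\ge a/2$ and $\|G_\ell-G_1\|_\infty\le Cc_1^2a$, with $C$ independent of $c_1$. For affine $k$, we have $\Pi(G_1k)=G_1k$. A product of nonzero affine functions is nonzero, so compactness gives $\|G_1k\|_2\ge c\|G_1\|_2\|k\|_2$. For small enough $c_1$, it follows that
$$
\|G_\ell\|_2\ge a/4,\qquad \|\mathsf Tk\|_2\ge c\|G_\ell\|_2\|k\|_2.
$$
Now (S.7) implies (S.8), since $a\ell^2\le Ca^2\le Cr$ and $ah^2\le Cr$.

Insert $\hat G$, $\hat k(0)$ and $\hat d$ in the last expression of (S.4), clipping the denominator away from zero. By (S.8), the error is at most $C(r+an^{-1/3})\le Cr$. This proves Part 1.

**A step common to Parts 2 and 3.** Let $\psi=\theta-\tilde\theta$, with blocks $\psi_X$ and $\psi_Z$, and let $F=\Theta-\tilde\Theta$. On $I$ we have $|\psi|\le C\delta$. Suppose that $\tilde U$ is known and has bounded $C^2$ norm. Suppose also that $S$ is a linear combination of regular functions, with known bounded coefficient functions, such that
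$$
S(t,s)-S(s,t)=[\psi,\tilde U](t,s)+O(\delta^2).\tag{S.9}
$$
Apply Lemma 3 on $[t_0,t_0+c_0]$ with $\lambda=n^{-1/2}$. Then $\mathcal E\le C$, and Lemma 2 estimates $\psi(t_0)^T\tilde U(t_0,t_0)$ with error $Cr$.

If the $X$ block of $\tilde U(t_0,t_0)$ is $O\{\rho(t_0)+\delta\}$, we can subtract its contribution using the estimator of $\beta(t_0)$ in (S.3). This estimates $\psi_Z(t_0)^T\tilde U_Z(t_0,t_0)$ with error $C\{r+\rho(t_0)n^{-1/3}\}$. The $X$ block has this size in both applications below.

**Part 2.** Take
$$
U(t,s)=\operatorname{cov}\{W(t),Z(s)^T\gamma(s)\},\qquad
S(t,s)=\operatorname{cov}\{Y(t)-X(t)^T\tilde\beta(t),Z(s)^T\tilde\gamma(s)\}.
$$
By (A2), $U_Z(t,s)=\operatorname{cov}\{Z(t),Y(s)-X(s)^T\beta(s)\}$. Both blocks of $U$ are thus built from regular functions and $\theta$, so $U-\tilde U=O(\delta)$. Expanding $S$ gives
$$
S(t,s)=\operatorname{cov}\{Z(t)^T\gamma(t),Z(s)^T\gamma(s)\}+\psi_X(t)^TU_X(t,s)-\psi_Z(s)^TU_Z(s,t)+O(\delta^2).
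$$
The first term is symmetric, so (S.9) holds. The common step estimates $\psi_Z^T\tilde v\tilde\gamma$ at $t_0$. Since
$$
\omega=\tilde\gamma^Tv\tilde\gamma+2\psi_Z^T\tilde v\tilde\gamma+O(\delta^2),
$$
the result follows from (S.3).

**Part 3.** Append $E\{Z(t)Z(s)^T\}$ to $\nu$, and choose the pilot in $\mathcal P^{L,M}$. Products of records from distinct covariate visits estimate integrals of this function without bias and satisfy (S.2). Lemma 2 therefore remains valid, and $\operatorname{cov}\{Z(t),Z(s)\}$ is regular once $EZ(t)$ is appended in the same way.

For each $k\le q$, take
$$
U(t,s)=\operatorname{cov}\{W(t),Z_k(s)\},\qquad
S(t,s)=\operatorname{cov}\{Y(t)-W(t)^T\tilde\theta(t),Z_k(s)\}=\psi(t)^TU(t,s).
$$
Then (S.9) holds. The common step estimates every coordinate of $\tilde v(t_0)\psi_Z(t_0)$. Multiplying by $\tilde v(t_0)^{-1}$ and adding $\tilde\gamma(t_0)$ completes the proof. ∎

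### A.3 Proof of Theorem 2

**Upper bounds.** We have $b-\beta=\Sigma^{-1}\operatorname{cov}(X,Z)\gamma=O(\rho)$. By (S.3), $\beta(t_0)$ is thus estimable both with error $C(r+\kappa)$ and with error $Cn^{-1/3}$. The remaining pointwise bounds follow from Theorem 1 and (S.3).

For supremum norm loss, apply Lemma 1 on a grid of mesh $1/n$ in $\mathcal T$, and use the estimate at the nearest grid point. All targets are Lipschitz, so this adds only $O(1/n)$.

**Lower bounds.** When $\mathcal M=\mathcal P$, restrict to $L=M=1$. When $L\ge2$, the probability that some subject has two response visits in one of the $n^2$ subintervals is $O(1/n)$. At that cost in total variation, we may assume that $V_1$ and $V_2$ are drawn independently at each visit.

Given the visit times, a subject's records under $P_j$ are centered Gaussian, with covariance matrix $\Omega_j$. We first check that $\Omega_0$ is uniformly positive definite. The records of $X_1$ and $Y$ contain independent unit-variance noise. The records of $Z$ have covariance bounded below, because $M=1$ or $\sigma>0$. A linear combination with coefficient blocks $x$ and $z$ consequently has variance at least
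$$
|x|^2+(c|z|-C|x|)_+^2\ge c'(|x|^2+|z|^2).
$$
The further components of $X$ are ancillary and can be ignored.

Put $E_j=\Omega_0^{-1/2}(\Omega_j-\Omega_0)\Omega_0^{-1/2}$. In Examples 1 and 2, the calculations of Section 3 show that covariances within a visit are unchanged. Covariances between observed visits at $t$ and $s$ change by $O\{f_j(t)f_j(s)\}$. Thus $\|E_j\|\le C\vartheta$, and $E_j=0$ unless at least $k=2$ visits fall in $I_j$. The same holds in Example 3 with $k=1$.

For the conditional densities $p_j$, Gaussian integration gives
$$
\int\frac{p_jp_{j'}}{p_0}=\det(\mathrm{Id}-E_jE_{j'})^{-1/2}\le1+C\|E_j\|\|E_{j'}\|.
$$
Its average over the visit times is at most $1+C\vartheta^2h^k$ if $j=j'$, and at most $1+C\vartheta^2h^{2k}$ otherwise. The mixture $\bar P=N^{-1}\sum_jP_j^{\otimes n}$ of the laws of the data therefore satisfies
$$
\chi^2(\bar P,P_0^{\otimes n})\le\{e^{Cn\vartheta^2h^{2k}}-1\}+N^{-1}\{e^{Cn\vartheta^2h^k}-1\}.\tag{S.10}
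$$

For pointwise loss, set $n_*=n$, $N=1$ and $t_1=t_0$. For supremum norm loss, set $n_*=n/\log n$ and $N\asymp1/h$. In both cases take $h=n_*^{-1/(4+k)}$. Then $n\vartheta^2h^k\le c_*^2n/n_*$. By (S.10), choosing $c_*$ small makes the total variation distance $d_{\rm TV}$ between $\bar P$ and $P_0^{\otimes n}$ smaller than any prescribed positive constant.

Suppose the target at $t_j$ differs by at least $s_n$ between $P_j$ and $P_0$. Test whether the estimator is within $s_n/2$ of the null target at every $t_j$. The two error probabilities sum to at least $1-d_{\rm TV}$, so the maximal risk is at least $s_n(1-d_{\rm TV})/4$. We apply this to four choices, all within $\mathcal M_\kappa$.

- Example 3 with $\vartheta=c_*h^2$ gives $cn_*^{-2/5}$ for $\beta$, $\gamma$ and $\omega$.
- If $\kappa>0$, Example 1 with $\pi=0$ and $\vartheta=\min(\kappa,c_*h^2)$ gives $c\min(\kappa,n_*^{-1/3})$ for $\beta$.
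- If $\kappa\ge n_*^{-1/15}$, Example 1 with $\pi=\kappa/2$ and $\vartheta=c_*h^2\le\kappa/2$ gives $c\kappa n_*^{-1/3}$ for $\gamma$ and $\omega$. For smaller $\kappa$, the first bound dominates.
- Under (D1) with $q\ge2$, Example 2 with $\vartheta=c_*h^2$ gives $cn_*^{-1/3}$ for $\gamma$.

These match the upper bounds. ∎

### A.4 Proof of Theorem 3

By Theorem 1, (S.3) and Markov's inequality, the intervals
$$
\hat\beta_1(t_0)\pm C_\alpha n^{-1/3},\qquad
\hat\gamma(t_0)\pm C_\alpha\{n^{-2/5}+\hat\rho(t_0)n^{-1/3}\}
$$
are honest for large enough $C_\alpha$. Replacing $\rho$ by $\hat\rho$ changes the radius by $O(n^{-2/3})$ in mean, which is absorbed by the first term. The expected lengths have the stated orders.

For bands, apply Lemma 1 to $\beta_1$, $\gamma$ and $\rho$ on a grid of mesh $1/n$. Use the same formulas at the nearest grid point, with $n/\log n$ in place of $n$.

For the lower bounds, use the notation of Section A.3. Under $\bar P$, with probability at least $1-\alpha$, an honest band contains the $P_j$ target at $t_j$ for some $j$. Under $P_0^{\otimes n}$, this event has probability at least $1-\alpha-d_{\rm TV}$. The band also covers the null target with probability at least $1-\alpha$. Its expected maximal width under $P_0$ is therefore at least
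$$
s_n(1-2\alpha-d_{\rm TV}).
$$
The same argument with $N=1$ applies to intervals.

Only $P_0$ needs to belong to $\mathcal M_\kappa$ in this argument. For $\beta_1$, use Example 1 with $\pi=0$ and $\vartheta=c_*n_*^{-1/3}$. Then $X$ and $Z$ are independent processes under $P_0$, so $P_0\in\mathcal M_0$. For $\gamma$, use the first and third choices in Section A.3. ∎

### A.5 Proof of Theorem 4

Use Example 1 with $\pi=0$, $N=1$, $t_1=t_0$, $h=(\log n/n)^{1/6}$ and $\vartheta=c_*h^2$. By (S.10), $1+\chi^2\le2n^{Cc_*^2}$.

Let $\mathcal A=\{|\hat\beta_1(t_0)|\ge\vartheta/4\}$. The assumed risk bound gives $P_0^{\otimes n}(\mathcal A)=O(n^{-1/15})$. By Cauchy–Schwarz, for small $c_*$,
$$
P_1^{\otimes n}(\mathcal A)\le\{(1+\chi^2)P_0^{\otimes n}(\mathcal A)\}^{1/2}\to0.
$$
The $O(1/n)$ approximation of Section A.3 affects neither conclusion. Since $|\beta_1(t_0)|\ge\vartheta/2$ under $P_1$, the risk there is at least $\{1-o(1)\}\vartheta/4$.

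For attainability, Lemma 1 and (S.3) provide a ball of radius $C(\log n/n)^{1/3}$ that contains $\beta(t_0)$ with probability at least $1-1/n$. Project the estimator of $b(t_0)$ onto this ball. When the ball contains $\beta(t_0)$, the deviation is at most its diameter and at most the deviation before projection. Since $b=\beta$ on $\mathcal M_0$, both risk bounds follow. ∎
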